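# Unbiased First Stages with Many Controls: Sample Splitting and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample splitting removes the overfitting bias of any first stage in instrumental variables (IV) regression, but with $n$ observations and $r$ controls it needs $r<n/2$. We ask what else can remove this bias exactly when the first stage is overparameterized. For generic controls and $n\ge 2r+2$, nothing else can: every unbiased first stage, the jackknife included, is a finite sum of split-sample first stages. For $r\ge n/2$, every unbiased first stage is a polynomial in the endogenous variable, and the largest possible degree is of order $(n-r)^2/n$. These polynomials can still learn. They select among any polynomial number of Gaussian instruments, with oracle efficiency, if and only if $(n-r)/\sqrt n\to\infty$. Under the same condition, we construct a ridgeless estimator for the factor IV model that has an exactly unbiased moment condition, uses no split, and attains the oracle variance.

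## 1 Introduction

A flexible first stage fits part of the error in the endogenous variable, and the fitted instrument inherits its endogeneity (Bekker (1994)). Two devices remove the resulting bias from the moment condition exactly. One is the jackknife (Angrist et al. (1999); Hansen and Kozbur (2014)). The other is sample splitting (Angrist and Krueger (1995); Belloni et al. (2012)). Both work for any learner and under any heteroskedasticity.

Many controls interfere with both devices, because residualization mixes the observations. Lee (2026) studies this difficulty when instruments outnumber observations. Lee's estimator partials out the $r$ controls separately in two half-samples, fits a ridgeless first stage on each half, and evaluates it on the other. It requires $r<n/2$. Even with unlimited instruments, its variance exceeds that of the oracle by the factor $(n-r)/(n-2r)$.

Do these limits belong to sample splitting, or to unbiasedness itself? To find out, we study the class of all first stages that partial out the controls and give an exactly unbiased moment condition.

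Our first contribution is a representation theorem. For generic controls, whenever a split exists, every member of the class is a finite sum of split-sample first stages.

Our second contribution describes the class when no split exists. It becomes a finite-dimensional space of polynomials, and we determine their largest degree up to constants. Rules whose fitted values grow at most linearly, such as the Lasso, trees and cross-validated ridge, then have no unbiased counterpart of linear growth other than affine maps.

Our third contribution is that unbiased learning nevertheless continues far beyond $r=n/2$. We construct polynomial first stages that select instruments as efficiently as an oracle whenever $n-r\gg\sqrt n$, for arbitrary controls. We prove that no unbiased first stage can do so for generic controls when $n-r=O(\sqrt n)$. The linear version of the construction removes both of Lee's limits in the Gaussian factor IV model.

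The closest work, besides Lee (2026), concerns particular linear first stages. Kolesár (2013), Chao et al. (2023) and Mikusheva and Sun (2024) adapt the jackknife to many controls. The last two correct a projection matrix so that it has zero diagonal and remains orthogonal to the controls. We borrow this correction and extend it to tensors. Conditions of the type $r<n/2$ also appear as sufficient conditions in Cattaneo et al. (2018) and Wen et al. (2025). We know of no earlier description of the nonlinear unbiased first stages, or of an exactly unbiased selection rule for $r\ge n/2$.

The question is similar in spirit to asking which regression estimators are unbiased (Portnoy (2022); Lei and Wooldridge (2022)). There, linearity is forced by allowing dependent errors. Our errors are independent, and the restriction comes from the number of controls. Two further ingredients are borrowed. The absence of a split is the complement property of Balan et al. (2006) from phase retrieval. The use of Hermite polynomials to suppress null coordinates is familiar from Cai and Low (2011).

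Section 2 defines unbiased first stages and presents two estimators. Section 3 states the results, Section 4 discusses their use, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $A^+$ for the pseudoinverse. The coordinate vectors are $e_i$, and $\partial_x$ is the derivative in direction $x$. A function is *free of* $d_S$ if it does not depend on the coordinates in $S$. Constants $c,C>0$ may change from line to line.

## 2 The Model and Estimation

### 2.1 The Model

Conditional on the instruments $Z\in\mathbb R^{n\times p}$, the controls $X\in\mathbb R^{n\times r}$ and any latent factors,

$$
Y=D\alpha+X\delta+\epsilon,\qquad D=\mu+v. \tag{1}
$$

The pairs $(\epsilon_i,v_i)$ are independent across $i$, with mean zero and finite moments of all orders. The vector $\mu\in\mathbb R^n$ is unrestricted. This is where overparameterization enters: once $(Z,X)$ has rank $n$, the specification $\mu=Z\beta+X\theta$ excludes nothing.

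The matrix $X$ has rank $r<n$. Put $m=n-r$ and $M=I-X(X'X)^{-1}X'$, and let $\mathcal V$ be the range of $M$. For a set $S$ of observations, let $M_S$ be the orthogonal projection onto the vectors of $\mathcal V$ supported on $S$. Thus $M_Sd$ contains the residuals from regressing $d$ on $X$ within $S$, padded with zeros.

### 2.2 Unbiased First Stages

A *first stage* is a Borel map $w:\mathbb R^n\to\mathbb R^n$, of at most polynomial growth, that partials out the controls: $w(d)=w(Md)$. It may depend in any way on $(Z,X)$ and on independent randomization. It defines the estimator

$$
\hat\alpha=\frac{w(D)'Y}{w(D)'D},
$$

which we set to zero if the denominator vanishes. We call $w$ *unbiased* if

$$
E[w(D)'(Y-D\alpha)]=0 \tag{2}
$$

for all $\mu$, $\delta$ and error distributions in (1). The term refers to the moment condition, not to the ratio $\hat\alpha$.

**Lemma 1.** *A first stage is unbiased if and only if $X'w(d)=0$ for all $d$ and each $w_i$ is free of $d_i$.*

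A *split-sample first stage* has the form

$$
w(d)=M_S\,g(M_{S^c}d), \tag{3}
$$

where $g$ is Borel and of polynomial growth. It is trained on $S^c$ and evaluated on $S$, and it is unbiased by Lemma 1. Each half of Lee's estimator is an example. We say that $X$ *admits a split* if $M_S\ne0$ and $M_{S^c}\ne0$ for some $S$. Otherwise every map (3) is constant.

### 2.3 The Estimation

Consider the symmetric tensors in $\mathcal V^{\otimes(k+1)}$. Let $\Pi$ be the orthogonal projection onto those whose entries vanish whenever two indices coincide. Write $T[d^k]$ for the contraction of $T$ with $k$ copies of $d$. By Lemma 1, the map $d\mapsto(\Pi T)[d^k]$ is always unbiased. For matrices,

$$
\Pi H=H-M\operatorname{diag}(\vartheta)M,\qquad \vartheta=(M\circ M)^+(H_{11},\dots,H_{nn})', \tag{4}
$$

where $\circ$ is the entrywise product. Indeed, (4) is the residual from projecting $H$ on the $n$ matrices $Me_ie_i'M$.

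**Algorithm 1 (Polynomial Selection IV).** Choose $L>0$ and positive integers $a,b$.

*Step 1.* Expand the thresholding polynomial

$$
\eta(t)=t\left[1-\{1-(t/L)^{2a}\}^b\right]=\sum_{k\ge2a+1}c_kt^k.
$$

*Step 2.* Let $z_1,\dots,z_p$ be the columns of $MZ$. Form the Hermite tensors $H_\ell(z_j)$, where $H_\ell(z)=E(z+\sqrt{-1}\,g)^{\otimes\ell}$ and $g\sim N(0,M)$.

*Step 3.* Use $w=\sum_kc_kw^{(k)}$, where

$$
w^{(k)}(d)=m^{-k}\sum_{j=1}^p\big(\Pi H_{k+1}(z_j)\big)[d^k].
$$

This is an unbiased substitute for the marginal thresholding rule $\sum_jz_j\,\eta(z_j'D/m)$.

**Algorithm 2 (Ridgeless IV without Splitting).**

*Step 1.* Compute $K=MZZ'M$ and $H=M-mK^+/\operatorname{tr}(K^+)$.

*Step 2.* Use $w(D)=(\Pi H)D$, with $\Pi H$ given by (4).

Step 1 is the generalized cross-validation analogue of the leave-one-out formula for the minimum-norm interpolator (Hastie et al. (2022)). It removes the trace of the smoother, and Step 2 removes what remains of its diagonal.

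## 3 Theoretical results

We first describe the unbiased first stages in finite samples, and then ask what they can learn.

**Assumption 1.** *(Generic controls). $X=(\mathbf 1,\tilde X)$, where the $n\times(r-1)$ matrix $\tilde X$ has a Lebesgue density.*

Statements made under Assumption 1 hold for almost every $X$. In particular, any $r$ rows of $X$ are linearly independent, so $X$ admits a split exactly when $n\ge2r+2$.

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge2r+2$. A first stage is unbiased if and only if it is a finite sum of split-sample first stages. The evaluation sets can all be taken to have $r+1$ elements.*

Without controls, Lemma 1 says that unbiased first stages are leave-one-out rules. Theorem 1 says that with controls they are sums of leave-$(r+1)$-out rules, with the controls partialled out on both sides of each split. This includes the corrected jackknives cited above, although their definitions involve no split.

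**Theorem 2.**

*(i) If $X$ admits no split, every unbiased first stage equals almost everywhere a polynomial of degree at most $m-1$.*

*(ii) Suppose Assumption 1 holds and $n\le2r+1$. The largest degree $k^\ast$ of an unbiased first stage satisfies*

$$
\frac{m(m-1)}{r}-1\;\le\;k^\ast\;\le\;\min\left\{m-1,\ 1+\frac{8m^2}{n}\right\}.
$$

*(iii) Suppose Assumption 1 holds, and require (2) only for identically distributed errors. A first stage that meets this requirement and is not almost everywhere a polynomial exists if and only if $r<n/2$.*

Part (i) holds for every design. Its degree bound is sharp, since the bounds in (ii) coincide at $n=2r+1$. Part (iii) shows that heteroskedasticity is not what forces polynomials. Under the i.i.d. errors assumed by Lee (2026), the condition $r<n/2$ is exactly what a nonpolynomial learner needs.

We now turn to large samples.

**Assumption 2.** *(Errors). $X$ is nonrandom and otherwise arbitrary. The errors are independent of the instruments and factors. Uniformly in $i$ and $n$, $E\epsilon_i^2\ge c$ and $E|\epsilon_i|^q+E|v_i|^q\le C_q$ for every $q \geq 1$.*

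**Assumption 3.** *(Approximately sparse first stage). The entries of $Z$ are independent $N(0,1)$, and $\mu=Z\beta+X\theta$. For constants $A$ and $L$, we have $p\le n^A$, $\|\beta\|_1\le L$ and $\|\beta\|\ge c$.*

Assumption 2 allows the error distributions to vary with $i$ and with the controls. It places no restriction on leverage. Under Assumption 3, the identity of the relevant instruments must be learned from $D$.

Let $\hat\alpha_o=\mu'MY/\mu'MD$ be the infeasible estimator that knows $\mu$. We call $\hat\alpha$ *oracle efficient* if

$$
\sqrt m(\hat\alpha-\hat\alpha_o)\xrightarrow{p}0
\quad\text{and}\quad
\frac{w(D)'D\,(\hat\alpha-\alpha)}{\hat\sigma\,\|w(D)\|}\xrightarrow{d}N(0,1), \tag{5}
$$

where $\hat\sigma^2=\|M(Y-D\hat\alpha)\|^2/m$.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold and $m/\sqrt n\to\infty$. Fix $a\ge2A$ and let $b\to\infty$ sufficiently slowly. The first stage of Algorithm 1 is unbiased for every $n$, and its estimator is oracle efficient. The sequence $b$ can be chosen independently of $\beta$.*

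The controls may thus absorb a fraction of the sample that tends to one. The next result shows that the condition on $m$ is sharp.

**Theorem 4.** *Suppose Assumption 1 holds and $r\ge n/2$. Given $X$, let $Z$ have independent $N(0,1)$ entries. Let $P_j$ be the model in which $\mu$ is the $j$th column of $Z$, $\alpha=1/4$, $\delta=0$, and the errors are i.i.d. normal, independent of $Z$, with unit variances and covariance $-1/2$. For every unbiased first stage, however it depends on $(Z,X)$,*

$$
\frac1p\sum_{j=1}^pP_j(\hat\alpha>0)\le\frac12+C\left(\frac{n^{2+8m^2/n}}{p}\right)^{1/2},
$$

*where $C$ is universal. For first stages of at most linear growth, the last term can be replaced by $Cn/\sqrt p$.*

Suppose $m=O(\sqrt n)$ along a subsequence. Then some polynomial $p$ leaves every unbiased first stage asymptotically no better than a coin toss at finding the sign of $\alpha$, although one instrument explains half the variance of $D$. For generic controls, unbiased and oracle efficient selection is therefore possible for every $A$ if and only if $m/\sqrt n\to\infty$. The last sentence of the theorem shows that the superlinear growth of Algorithm 1 is necessary once $r\ge n/2$ and $p\gg n^2$.

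Theorem 4 measures the price of exact unbiasedness. It does not restrict biased procedures. For example, maximizing $z_j'D$ finds the relevant instrument with probability approaching one if $\log p=o(m)$.

Finally, we return to the factor IV model.

**Assumption 4.** *(Factor first stage). $\mu=F\rho+X\theta$, $Z=F\Lambda'+U$ and $F=X\Gamma+\tilde F$, where all entries of $\tilde F$ and $U$ are independent $N(0,1)$. The number of factors $J$ and the vector $\rho\ne0$ are fixed. The smallest eigenvalue $\psi$ of $\Lambda'\Lambda$ diverges, $p/n\to\infty$, and $p=o(m\psi)$.*

When $m\asymp n$, these are the rate conditions of Lee's most overparameterized regime. Normality of the factors and of $U$ is an additional restriction.

**Theorem 5.** *Suppose Assumptions 2 and 4 hold and $m/\sqrt n\to\infty$. The first stage of Algorithm 2 is unbiased for every $n$, and its estimator is oracle efficient. If $E\epsilon_i^2=\sigma^2$ for all $i$, then*

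$$
\sqrt{n-r}\,(\hat\alpha-\alpha)\xrightarrow{d}N\!\left(0,\sigma^2/\|\rho\|^2\right).
$$

Lee's estimator has this limit with $n-2r$ in place of $n-r$. At $r=0.4n$, Algorithm 2 therefore has one third of its asymptotic variance, and Algorithm 2 remains valid when $r\ge n/2$. Lee (2026, Section 2.3) considers a correction of the form (4) for ridge regression and argues that it destroys consistency. In Algorithm 2 the correction is asymptotically negligible, because the trace has been removed first.

## 4 Practical recommendations

With factor-driven instruments and $p$ much larger than $n$, Algorithm 2 needs no penalty, split or estimate of the number of factors. It requires two $n\times n$ pseudoinverses, and (5) supplies the standard error.

When $r\ge n/2$, a researcher who wants an exact moment condition should choose penalties and instrument sets from $(Z,X)$ alone. Choosing them from $D$ typically gives a nonlinear first stage of linear growth, which is biased by Theorem 2. Algorithm 1 avoids this bias and runs in polynomial time for fixed $b$. Its tensors are large, however, and we regard it mainly as a proof of possibility. We have not studied either algorithm by simulation.

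## 5 Conclusion

Exact removal of overfitting bias passes through two thresholds as generic controls are added. Until the controls take up half of the sample, sample splitting generates every solution. Beyond that point only polynomials remain, and they support efficient instrument selection as long as the residual degrees of freedom grow faster than $\sqrt n$. Our characterization does not cover first stages that use $Y$ or that do not partial out the controls. The exact value of $k^\ast$ for general $(n,r)$ also remains open.

## A Proofs

### A.1 Proof of Lemma 1

Under the two conditions, the left side of (2) is $\sum_iE[w_i(D)]E\epsilon_i=0$.

Conversely, zero errors give $w(\mu)'X\delta=0$ for all $\mu$ and $\delta$. Next let $(\epsilon_i,v_i)=\pm(1,t)$ with equal probabilities, and set all other errors to zero. Then (2) gives $w_i(\mu+te_i)=w_i(\mu-te_i)$ for all $\mu$ and $t$. □

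Degenerate errors are only a convenience. If (2) is required only for errors with smooth positive densities, the same argument applies to the convolution of $w$ with the standard normal density. This convolution is injective, so the conclusions hold for $w$ in the sense of distributions. That is all Theorems 2 and 4 use.

### A.2 Proof of Theorem 1

Sufficiency follows from Lemma 1. For necessity, we separate the two roles of $X$ and use induction.

Say that an $a$-dimensional subspace of $\mathbb R^n$ is in *general position* if its projection onto any $a$ coordinates is bijective. Let $\mathcal A,\mathcal B$ be in general position, with dimensions $a,b$. Let $\mathcal W(\mathcal A,\mathcal B)$ consist of the Borel maps $w$ of polynomial growth that take values in $\mathcal A^\perp$, are invariant under translation by $\mathcal B$, and have $w_i$ free of $d_i$ for every $i$.

Call a map $d\mapsto c\,g(d)$ *elementary* if, for some set $S$ of size $a+1$:

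- the vector $c\in\mathcal A^\perp$ vanishes outside $S$;
- the scalar function $g$ is Borel, of polynomial growth, $\mathcal B$-invariant and free of $d_S$.

Elementary maps belong to $\mathcal W(\mathcal A,\mathcal B)$. When both subspaces equal the column space of $X$, they have the form (3). It therefore suffices to prove the following claim.

*If $n\ge a+b+2$, every $w\in\mathcal W(\mathcal A,\mathcal B)$ is a finite sum of elementary maps.*

**Base cases.** If $a=0$, write $w=\sum_ie_iw_i$. If $b=0$, write

$$
w=\sum_{T\subset\{1,\dots,n\}}w^T,\qquad w^T(d)=\sum_{R\subset T}(-1)^{|T\setminus R|}\,w(d_R,0).
$$

The map $w^T$ depends only on $d_T$ and takes values in $\mathcal A^\perp$. Its $i$th coordinate vanishes for $i\in T$, because the terms for $R$ and $R\cup\{i\}$ cancel. By general position, the vectors of $\mathcal A^\perp$ that vanish on $T$ are spanned by those supported on $(a+1)$-subsets of $T^c$. Expanding $w^T$ in such vectors proves the claim.

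Now let $a,b\ge1$, and suppose the claim holds for smaller $a+b$. Define

$$
\mathcal A^-=\{x_{-n}:x\in\mathcal A\},\qquad \mathcal A^0=\{x_{-n}:x\in\mathcal A,\ x_n=0\}.
$$

These subspaces are in general position in $\mathbb R^{n-1}$, with dimensions $a$ and $a-1$. Define $\mathcal B^-$ and $\mathcal B^0$ likewise. Put $\tilde w(d_{-n})=w_{-n}(d_{-n},0)$.

**Step 1: the case $w_n\equiv0$.** Here $\tilde w\in\mathcal W(\mathcal A^-,\mathcal B^0)$, so $\tilde w=\sum c\,g$ by induction. Choose $x\in\mathcal B$ with $x_n=1$. Then

$$
w(d)=w(d-d_nx)=\sum(c,0)\,g(d_{-n}-d_nx_{-n}).
$$

Each term is elementary, with $n\notin S$. The same argument applies when any other coordinate of $w$ vanishes.

**Step 2: the case where $w$ is free of $d_n$.** Here $\tilde w\in\mathcal W(\mathcal A^0,\mathcal B^-)$, so $\tilde w=\sum c\,g$ with sets $S$ of size $a$. Choose $x\in\mathcal A$ with $x_n=1$. Since $x'w=0$,

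$$
w(d)=\sum(c,-x_{-n}'c)\,g(d_{-n}).
$$

Each term is elementary, with set $S\cup\{n\}$.

**Step 3: the general case.** Let $T_i$ denote convolution with the standard normal density in coordinate $i$. It preserves $\mathcal W(\mathcal A,\mathcal B)$. With $\bar w=T_1\cdots T_nw$,

$$
w-\bar w=\sum_{i=1}^n(I-T_i)T_{i+1}\cdots T_nw.
$$

The $i$th summand has zero $i$th coordinate, so Step 1 decomposes it.

It remains to decompose the smooth map $\bar w$. Its derivative $\partial_{e_n}\bar w$ belongs to $\mathcal W(\mathcal A,\mathcal B)$ and has zero last coordinate. Step 1 gives $\partial_{e_n}\bar w=\sum c\,g$, with $n\notin S$ in each term.

For each term, $|S^c|=n-a-1\ge b+1$. General position gives a vector $\lambda\perp\mathcal B$, supported on $S^c$, with $\lambda_n=1$. Define

$$
G(d)=\int_{-\lambda'd}^0g(d+se_n)\,ds.
$$

Then $c\,G$ is elementary, and $G(d+te_n)-G(d)=\int_0^tg(d+se_n)\,ds$. Hence $\bar w-\sum c\,G$ is free of $d_n$, and Step 2 completes the proof. □

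### A.3 Proof of Theorem 2

Let the columns of $Q\in\mathbb R^{n\times m}$ be a basis of $\mathcal V$, and let $q_i'$ be its rows. By Lemma 1, the unbiased first stages are the maps $w(d)=Qu(Q'd)$ in which $q_i'u$ is constant along $q_i$. In the sense of distributions,

$$
\partial_{q_i}(q_i'u)=0,\qquad i=1,\dots,n. \tag{6}
$$

**(i)** We have $M_S=0$ exactly when $\{q_i:i\notin S\}$ spans $\mathbb R^m$. Thus, if $X$ admits no split, one side of every partition of the rows spans $\mathbb R^m$.

Consider an operator $\partial_{x_1}\cdots\partial_{x_m}$. Suppose its first $j<m$ directions are linearly independent rows of $Q$, with span $E$. The rows lying in $E$ do not span $\mathbb R^m$, so the rows outside $E$ do. Expand $x_{j+1}$ in the latter rows.

Repeating this step from $j=0$ expresses the operator as a linear combination of products $\prod_{i\in B}\partial_{q_i}$, where $\{q_i:i\in B\}$ is a basis. By (6), such a product annihilates $q_i'u$ for each $i\in B$, and hence annihilates $u$. All derivatives of $u$ of order $m$ therefore vanish.

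**(ii)** *Lower bound.* Homogeneous polynomial maps $u$ of degree $k\ge1$ form a space of dimension $m\binom{m+k-1}{k}$. System (6) imposes at most $n\binom{m+k-2}{k-1}$ linear restrictions. A nonzero solution exists if $m(m+k-1)>nk$, that is, if $k<m(m-1)/r$.

*Upper bound.* If $n<8m$, the bound follows from (i). Otherwise put

$$
s=\min\{m,\lfloor2n/(3m)\rfloor-1\},\qquad h=\lceil m/s\rceil.
$$

We first construct one matrix $Q$ for which all solutions have degree at most $3h-2$.

Take $(2h-1)s$ vectors in $\mathbb R^m$, any $m$ of which are independent. Divide them into groups of size $s$, with spans $E_1,\dots,E_{2h-1}$. Any $h$ of these subspaces span $\mathbb R^m$. As rows of $Q$, use the chosen vectors and all pairwise sums within each group. Their number is

$$
(2h-1)s(s+1)/2\le3m(s+1)/2\le n.
$$

Fill the remaining rows with zeros.

By polarization, (6) implies $\partial_y(z'u)=-\partial_z(y'u)$ for $y,z\in E_t$. The trilinear expression $\partial_x\partial_y(z'u)$ on $E_t$ is then symmetric in $(x,y)$ and antisymmetric in $(y,z)$. It is therefore zero, as in the classical argument for Killing fields. Consequently, a derivative that uses two directions from each of $h$ different subspaces annihilates $u$.

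Take any derivative of order $3h-1$ and expand its directions one at a time. While fewer than $h$ subspaces have been used twice, the others span $\mathbb R^m$, and we expand the next direction in those others. A product in which fewer than $h$ subspaces have been used twice has at most $2(h-1)+h=3h-2$ factors. Every branch of the expansion thus reaches $h$ twice-used subspaces. It follows that $\deg u\le3h-2$.

If $s=m$, this bound equals one. Otherwise $s\ge2n/(3m)-2\ge5n/(12m)$, and

$$
3h-2\le1+3m/s\le1+8m^2/n.
$$

We now pass to generic controls. Let $\mathcal O$ be the set of matrices $Q$ for which (6) has no nonzero homogeneous solution of degree $3h-1$. It is nonempty, and its complement is an algebraic set. It is invariant under rescaling rows by nonzero constants and under changes of basis in $\mathbb R^m$.

Choose $Q\in\mathcal O$ with all $m\times m$ minors nonzero. It has a left null vector $c$ with no zero entry. Then $Q^\ast=\operatorname{diag}(c)Q$ belongs to $\mathcal O$ and satisfies $\mathbf 1'Q^\ast=0$. Its columns are therefore a basis of the residual space of some $X^\ast=(\mathbf 1,\tilde X^\ast)$.

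The matrix $MQ^\ast$ is a rational function of $\tilde X$ and equals $Q^\ast$ at $\tilde X^\ast$. For almost every $\tilde X$, it thus has rank $m$ and belongs to $\mathcal O$. Homogeneous components and derivatives of polynomial solutions are again solutions. Hence no solution has degree above $3h-2$.

**(iii)** Suppose $n\le2r$. Zero errors again give $X'w=0$, and in particular $\mathbf 1'w=0$. Let $B_i$ be i.i.d. Bernoulli$(\pi)$. Take $\epsilon_i=B_i-\pi$, $v_i=t\epsilon_i$ and $\mu=d+t\pi\mathbf 1$. Then $E[w(d+tB)'B]=0$ for all $\pi$. The coefficient of $\pi$ gives $\sum_iw_i(d+te_i)=0$. Differentiating in $t$,

$$
\sum_i\partial_{e_i}^kw_i=0,\qquad 0\le k<n.
$$

Combine these equations with $X'w=0$ and with invariance under the columns of $X$. The Fourier transform of the tempered distribution $w$ satisfies $A(\xi)\hat w=0$, where $A(\xi)$ stacks $X'$, the matrices $(x'\xi)I$ for columns $x$ of $X$, and the rows $(\xi_1^k,\dots,\xi_n^k)$.

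Suppose $A(\xi)y=0$ with $\xi,y\ne0$. Then $\xi,y\in\mathcal V$. By the Vandermonde determinant, $y$ sums to zero on each level set of $\xi$. Let $E$ be the space of vectors constant on those level sets. We have $\xi\in E\cap\mathbf 1^\perp$ and $y\in E^\perp$. These two spaces have dimensions summing to $n-1\le2r-1$, so one has dimension at most $r-1$. Almost surely, such a space contains no nonzero vector orthogonal to $\tilde X$. There are finitely many possible $E$, so we have a contradiction.

Thus $\det(A(\xi)'A(\xi))\ne0$ for $\xi\ne0$. This determinant annihilates $\hat w$. Hence $\hat w$ is supported at the origin, and $w$ is a polynomial almost everywhere.

Now suppose $n\ge2r+1$. Partition the sample into $r+1$ nonempty blocks, and let $E$ be the space of block-constant vectors. There is a nonzero $\xi\in E\cap\mathcal V$. Since $E^\perp\perp\mathbf 1$ and $\dim E^\perp\ge r$, there is also a nonzero $y\in E^\perp\cap\mathcal V$. Take $w(d)=y\sin(\xi'd)$. With i.i.d. errors, $E[\epsilon_i\sin(\xi'D)]$ is constant within blocks, so (2) holds. □

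### A.4 Technical lemmas

**Lemma A.1.** *In model (1), if $R$ is an unbiased first stage that is a polynomial of degree at most $k$, then*

$$
E\{R(D)'\epsilon\}^2\le(k+1)\max_iE\epsilon_i^2\cdot E\|R(D)\|^2.
$$

*Proof.* Put $s^2=\max_iE\epsilon_i^2$. Let $E_j$ integrate out observation $j$, and let $\Delta_j=I-E_j$. Since $R_i$ is independent of observation $i$, the diagonal terms sum to at most $s^2E\|R\|^2$.

For $i\ne j$, replacing $R_i$ by $E_jR_i$ or $R_j$ by $E_iR_j$ makes the cross term vanish. Therefore

$$
E[\epsilon_iR_i\epsilon_jR_j]=E[(\epsilon_i\Delta_jR_i)(\epsilon_j\Delta_iR_j)]
\le\frac{s^2}{2}\left\{E(\Delta_jR_i)^2+E(\Delta_iR_j)^2\right\}.
$$

The Hoeffding decomposition of $R_i$ has no term of order above $k$, so $\sum_jE(\Delta_jR_i)^2\le kER_i^2$. Summing proves the lemma. □

**Lemma A.2.** *Suppose $m\to\infty$ and Assumption 2 holds, together with Assumption 3 or 4. If $w$ is unbiased and both $\|w(D)-M\mu\|$ and $(w(D)-M\mu)'\epsilon$ are $o_P(\sqrt m)$, then (5) holds. Moreover,*

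$$
\sqrt{mV}\,(\hat\alpha-\alpha)/\bar\sigma\xrightarrow{d}N(0,1),
$$

*where $\bar\sigma^2=m^{-1}\sum_iM_{ii}E\epsilon_i^2$, and $V=\|\beta\|^2$ or $\|\rho\|^2$, respectively.*

*Proof.* The vector $M\mu$ is $N(0,VM)$ and independent of the errors, and $\|MD\|=O_P(\sqrt m)$. Hence $w'D/m$, $\mu'MD/m$ and $\|w\|^2/m$ all equal $V+o_P(1)$. Also $w'\epsilon=\mu'M\epsilon+o_P(\sqrt m)$.

Given $\epsilon$, the variable $\mu'M\epsilon$ is $N(0,V\|M\epsilon\|^2)$. The variable $\|M\epsilon\|^2/m$ has mean $\bar\sigma^2$ and variance $O(1/m)$. Thus $\hat\alpha$ is consistent and $\hat\sigma^2=\bar\sigma^2+o_P(1)$. The conclusions follow from Slutsky's theorem. □

**Lemma A.3.** *Suppose Assumptions 2 and 3 hold and $m/\sqrt n\to\infty$. For each fixed $k>\max\{4A,1\}$, uniformly in $\beta$,*

$$
E\Big\|w^{(k)}(D)-\sum_j\beta_j^kz_j\Big\|^2=o(m).
$$

*Proof.* Put $\ell=k+1$ and $W_j=m^{-k}(\Pi H_\ell(z_j))[D^k]$. Write $MD=\beta_jz_j+y_j$, where $y_j$ is independent of $z_j$. The norms of $z_j$, $y_j$ and $MD$ are $O(\sqrt m)$ in every $L^q$. For the term $Mv=\sum_iv_iMe_i$, this follows from the Marcinkiewicz–Zygmund inequality and $\sum_i\|Me_i\|^2=m$.

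We use two standard facts about Wick products (Janson (1997), Chapters 3 and 5). For a fixed symmetric $T\in\mathcal V^{\otimes\ell}$,

$$
E\langle H_\ell(z_j),T\rangle^2=\ell!\,\|T\|_F^2,\qquad
\|\langle H_\ell(z_j),T\rangle\|_{L^q}\le C_{q,\ell}\|T\|_F. \tag{7}
$$

**Step 1: a bound for small coefficients.** The binomial expansion gives

$$
\|W_j\|\le m^{-k}\sum_{t=0}^k\binom kt|\beta_j|^t\|z_j\|^t\,\big\|(\Pi H_\ell(z_j))[y_j^{k-t}]\big\|_F.
$$

Condition on $y_j$. In an orthonormal basis of $\mathcal V$, the last tensor has $m^{t+1}$ entries. Each is of the form $\langle H_\ell(z_j),T\rangle$ with $\|T\|_F\le\|y_j\|^{k-t}$, because symmetrization and $\Pi$ are contractions. By (7) and Hölder's inequality,

$$
\|W_j\|_{L^2}\le C\sqrt m\,(|\beta_j|+m^{-1/2})^k. \tag{8}
$$

**Step 2: approximation of one term.** A symmetric tensor is fixed by $\Pi$ exactly when its $n$ slices $T_{ii\cdot}\in\mathcal V^{\otimes(\ell-2)}$ vanish. Hence $I-\Pi$ has rank at most $nm^{\ell-2}$. By (7),

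$$
\|(I-\Pi)H_\ell(z_j)\|_F=O(\sqrt n\,m^{\ell/2-1})=o(m^{\ell/2})\quad\text{in }L^4.
$$

This is the step that uses $m/\sqrt n\to\infty$ in an essential way.

The difference $H_\ell(z_j)-z_j^{\otimes\ell}$ is a fixed linear combination of index permutations of $z_j^{\otimes(\ell-2s)}\otimes M^{\otimes s}$, with $s\ge1$. Its Frobenius norm is $O(m^{(\ell-1)/2})$ in $L^4$. Contracting both errors with $m^{-k}(MD)^{\otimes k}$ gives

$$
W_j=z_j(z_j'D/m)^k+o(\sqrt m)\quad\text{in }L^2.
$$

Since $z_j'D/m=\beta_j+O(m^{-1/2})$ in every $L^q$,

$$
\max_j\|W_j-\beta_j^kz_j\|_{L^2}=o(\sqrt m). \tag{9}
$$

**Step 3: summation.** Fix $\varepsilon>0$. Apply (9) to the at most $L/\varepsilon$ indices with $|\beta_j|>\varepsilon$, and (8) to the others. This gives

$$
m^{-1/2}\Big\|\sum_j(W_j-\beta_j^kz_j)\Big\|_{L^2}\le o(1)+CL\varepsilon^{k-1}+Cpm^{-k/2}.
$$

Eventually $p\le m^{2A}$, so the last term vanishes. Now let $\varepsilon\downarrow0$. □

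### A.5 Proof of Theorem 3

Unbiasedness was shown in Section 2.3. Apply $\eta$ coordinatewise and write

$$
w(D)-M\mu=R_1+R_2,\qquad R_1=w(D)-MZ\eta(\beta),\quad R_2=MZ\{\eta(\beta)-\beta\}.
$$

Given $Z$, the map $R_1$ is an unbiased polynomial of degree at most $2ab+1$. Every power in $\eta$ exceeds $\max\{4A,1\}$. For fixed $b$, Lemma A.3 thus gives $E\|R_1\|^2\le\varepsilon_{n,b}\,m$ uniformly in $\beta$, with $\varepsilon_{n,b}\to0$. Let $b\to\infty$ so slowly that $b\,\varepsilon_{n,b}\to0$. By Lemma A.1, both $E\|R_1\|^2$ and $E(R_1'\epsilon)^2$ are $o(m)$.

The vector $R_2$ is independent of the errors, and

$$
\frac{E\|R_2\|^2}{m}=\|\eta(\beta)-\beta\|^2\le L\sup_{|t|\le L}|t|\{1-(t/L)^{2a}\}^{2b}\to0.
$$

Hence $E(R_2'\epsilon)^2=o(m)$ as well. Lemma A.2 completes the proof. □

### A.6 Proof of Theorem 4

Let $\mathcal W$ be the space of polynomial unbiased first stages. It depends only on $X$. By Theorem 2(ii), its dimension satisfies

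$$
N\le m\binom{m+k^\ast}{k^\ast}\le m(m+1)^{k^\ast}\le n^{2+8m^2/n}.
$$

Given $Z$, the vector $D$ has a density. By Theorem 2(i), we may therefore assume that the chosen first stage belongs to $\mathcal W$. For $w\in\mathcal W$, put

$$
B_w=\{(y,d):(w(d)'y)(w(d)'d)>0\}.
$$

The positivity sets of an $N$-dimensional space of functions have VC dimension at most $N$. Each $B_w$ is a fixed Boolean combination of four such sets. By Sauer's lemma, the class $\{B_w\}$ has VC dimension at most $CN$.

For each $j$, generate $(Y^j,D^j)$ from $P_j$, using the same $Z$ and independent copies of the errors. These $p$ pairs are i.i.d. Their common law is centered Gaussian, with

$$
\operatorname{Cov}(Y^j,D^j)=\left(\tfrac14\cdot2-\tfrac12\right)I=0.
$$

Thus $Y^j$ is symmetric and independent of $D^j$, and each fixed $B_w$ has probability at most $1/2$.

For a class of VC dimension $\nu$, the expected uniform deviation of empirical frequencies from probabilities, in an i.i.d. sample of size $p$, is at most $C\sqrt{\nu/p}$ (Vershynin (2018), Theorem 8.3.23). Therefore

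$$
\frac1p\sum_jP_j(\hat\alpha>0)
\le E\sup_{w\in\mathcal W}\frac1p\sum_j\mathbf 1\{(Y^j,D^j)\in B_w\}
\le\frac12+C\sqrt{N/p}.
$$

A polynomial of linear growth is affine. For such first stages the same argument applies with $N\le m(m+1)\le n^2$. □

### A.7 Proof of Theorem 5

Unbiasedness was shown in Section 2.3. Work in an orthonormal basis of $\mathcal V$. The residualized instruments are then $\bar F\Lambda'+\bar U$, where $\bar F$ and $\bar U$ have $m$ rows and independent standard normal entries. Let $P$ be the projection onto the columns of $\bar F$.

**Step 1: the matrix $H$.** Put $O_\Lambda=\Lambda(\Lambda'\Lambda)^{-1/2}$. Then $K=\Phi\Phi'+K_0$, where

$$
\Phi=\bar F(\Lambda'\Lambda)^{1/2}+\bar UO_\Lambda,\qquad K_0=\bar U(I-O_\Lambda O_\Lambda')\bar U'.
$$

The matrix $K_0$ is Wishart with $p-J$ degrees of freedom, so $\|K_0/p-I\|=O_P(\sqrt{m/p})$. By the resolvent identity,

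$$
B:=I-pK^{-1}=\left\{I-(I+\Phi\Phi'/p)^{-1}\right\}+O_P(\sqrt{m/p}) \tag{10}
$$

in operator norm. The term in braces has rank $J$ and norm at most one.

We have $\Phi(\Lambda'\Lambda)^{-1/2}=\bar F+O_P(\sqrt{m/\psi})$ and $\bar F'\bar F/m\xrightarrow{p}I$. Hence the projection onto the columns of $\Phi$ is $P+o_P(1)$. With probability approaching one, the smallest eigenvalue of $\Phi'\Phi/p$ is at least $cm\psi/p$, which diverges. It follows from (10) that

$$
\|B-P\|=o_P(1),\qquad\|B\|_F^2=O_P(1+m^2/p).
$$

Let $\bar b=\operatorname{tr}(B)/m=o_P(1)$. The definition of $H$ gives $H=(B-\bar bI)/(1-\bar b)$. Thus $H$ has trace zero and satisfies the same two bounds as $B$.

**Step 2: the diagonal correction.** The law of $H$ is invariant under orthogonal conjugation. The orthogonal group acts irreducibly on the traceless symmetric matrices, which form a space of dimension $m(m+1)/2-1$. Conditional on $\|H\|_F$, the second moment operator of $H$ is therefore a multiple of the identity on this space. The projection $I-\Pi$ has rank at most $n$, so

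$$
E\left[\|H-\Pi H\|_F^2\,\middle|\,\|H\|_F\right]\le\frac{n\|H\|_F^2}{m(m+1)/2-1}
=O_P\!\left(\frac n{m^2}+\frac np\right)=o_P(1).
$$

Consequently $\|\Pi H-P\|=o_P(1)$, and $\|\Pi H\|_F^2\le\|H\|_F^2=o_P(m)$.

**Step 3: the estimator.** Since $PM\mu=M\mu$,

$$
E\left[\|w(D)-M\mu\|^2\mid Z,F\right]\le\|\Pi H-P\|^2\|M\mu\|^2+C\|\Pi H\|_F^2=o_P(m).
$$

Lemma A.1, applied conditionally with $k=1$, gives $(w(D)-M\mu)'\epsilon=o_P(\sqrt m)$. Lemma A.2 completes the proof. □
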